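# On the lower edge of the quenched TAP complexity in the SK model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact solutions of the Thouless–Anderson–Palmer (TAP) equations of the Sherrington–Kirkpatrick model whose self-overlap is at least the Edwards–Anderson parameter. In zero field, at every positive temperature below the critical one, we prove that their complexity in a typical sample vanishes exactly at the Parisi free energy. There are no such solutions below that level. Their complexity tends to zero as the level is approached from above, and near the level it is at least an explicit multiple of the excess free energy. The solutions we construct satisfy Plefka's condition strictly and are nondegenerate saddles of index one. This gives a quenched, full replica symmetry breaking form of a consistency relation that Cavagna, Giardina, Parisi and Mézard derived at the annealed, one-step level.

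## I. INTRODUCTION

The glassy phase of the Sherrington–Kirkpatrick (SK) model has two classical descriptions. One uses the Gibbs measure, whose free energy density $f_{eq}$ is given by the Parisi formula [1, 2]. The other uses the stationary points of the TAP free energy [3],
$$
F_{TAP}(m)=-\frac12\sum_{ij}J_{ij}m_im_j-\frac1\beta\sum_i s(m_i)-\frac{N\beta}{4}\,(1-|m|^2)^2,\qquad m\in(-1,1)^N .
$$
Here $s(m_i)$ is the entropy of an Ising spin of mean $m_i$, $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$, and $|m|^2=\langle m,m\rangle$. The symmetric matrix $J$ is drawn from the Gaussian orthogonal ensemble (GOE), with $EJ_{ij}^2=(1+\delta_{ij})/N$. The stationary points are the *TAP solutions*, and the exponential rate of their number at free energy density $f$ is the complexity $\Sigma(f)$ [4].

Cavagna, Giardina, Parisi and Mézard [5] examined two consistency conditions between these descriptions. The first, due to De Dominicis and Young [6], asks that the sum of $e^{-\beta F_{TAP}}$ over the solutions reproduce the partition function. The second asks that the lower edge $f_0$ of the complexity satisfy
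$$
f_0=f_{eq}. \tag{1}
$$
Using the BRST supersymmetry, and dropping the modulus of the Hessian determinant, they found that the *annealed* complexity vanishes at the *one-step* approximation of $f_{eq}$. Its slope there is $\beta$ times the breaking point. They noted that (1) itself requires a calculation with full replica symmetry breaking. Such calculations exist in the replica framework [7, 8], and the recent one of De Chirico and Leuzzi [9] supports (1) numerically.

The rigorous work we know of concerns other objects. Chen and Panchenko [10] obtained $f_{eq}$ by minimizing $F_{TAP}$ under a constraint on the self-overlap, but a constrained minimizer need not be a solution. Pure states of generic models solve the TAP equations approximately [11]. So does the output of Montanari's algorithm [12], whose hypothesis on the Parisi measure was proved by Lopatto [13]. Boursier [14] and Pei [15] treat annealed counts and large deviations for the generalized TAP functional of [16], whose reaction term involves an order parameter. Approximate solutions do not readily give exact ones, because the equilibrium states are marginal and their Hessian has no bounded inverse.

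In this paper we prove (1) for exact solutions. Fix $\beta>1$. By [13], the Parisi measure has support $[0,q_*]$, a smooth density, and a single atom, of mass $1-x\in(0,1)$, at $q_*$. Thus $q_*$ is the Edwards–Anderson parameter and $x$ is the breaking point. Define
$$
\mathcal N(f)=\#\{m:\ \nabla F_{TAP}(m)=0,\ |m|^2\ge q_*,\ F_{TAP}(m)\le Nf\}.
$$
Some restriction is necessary, since the solution $m=0$ lies below $f_{eq}$. We write w.h.p. for "with probability tending to one as $N\to\infty$".

**Theorem.** *Let $\beta>1$, with no external field.*

*(a) If $f<f_{eq}$, then $\mathcal N(f)=0$ w.h.p.*

*(b) For every $\delta>0$ there is $f>f_{eq}$ such that $\mathcal N(f)\le e^{\delta N}$ w.h.p.*

*(c) Let $0<x'<x$. For every $f>f_{eq}$ close enough to $f_{eq}$ there is $c>0$ such that, for large $N$, with probability at least $1-e^{-cN}$,*
$$
\mathcal N(f)\ge \exp\Big[\tfrac12N\beta x'\,(f-f_{eq})\Big].
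$$
*This many solutions can be chosen at mutual distances at least $c$, with $\beta^2N^{-1}\sum_i(1-m_i^2)^2\le1-c$, and with a Hessian having one eigenvalue below $-c$ and all others above $c$.*

Part (a) is contained in [10]. Parts (b) and (c) are the new statements. They show that the lowest free energy density of the counted solutions converges in probability to $f_{eq}$, which is (1), and that the complexity vanishes there. They also give the De Dominicis–Young identity for the low-lying solutions:
$$
\frac1N\log\sum_{m\text{ counted in }\mathcal N(f)}e^{-\beta F_{TAP}(m)}\longrightarrow-\beta f_{eq} \tag{2}
$$
in probability, as $N\to\infty$ and then $f\downarrow f_{eq}$. These conclusions are unchanged if Plefka's condition [17] is imposed as well.

To prove (c), we follow the Parisi diffusion up to an overlap slightly below $q_*$ by the incremental message passing of [12]. This produces an *ancestor* magnetization, around which we compute two moments of the number of solutions. Conditioning a second moment on message passing is an idea of Bolthausen [18] and of Ding and Sun [19]. Second moments of critical points were developed for spherical models in [20, 21, 22], and our two-point inequality is a perturbative analogue of the one in [21]. For the Hessian we use a Sudakov–Fernique comparison after conditioning, as in [23]. Boosting a second moment bound by concentration goes back to Frieze [24].

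Section II collects the facts on the Parisi solution and derives a Ward identity. Section III proves (a) and (b). Sections IV and V contain the single-site calculations for the complexity and for the Hessian. Section VI transfers them to finite $N$ and proves (c), and Section VII concludes.

## II. THE PARISI SOLUTION IN THE TAP CONTEXT

### A. General definitions

We work with $F=-\beta F_{TAP}/N$ and $\mathcal P=-\beta f_{eq}$, so low free energy means large $F$. With $m=\tanh Y$, the TAP equations read
$$
\mathcal T(Y):=Y-\beta Jm+\beta^2(1-|m|^2)m=0 .
$$
We write $m\otimes m=mm^T/N$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix, or the $L^2$ norm of a function or random variable.

Let $\zeta$ be the distribution function of the Parisi measure. It is Lipschitz on $[0,q_*)$, tends to $x$ at $q_*$, and equals $1$ from $q_*$ on. Let
$$
\partial_t\Phi+\tfrac{\beta^2}{2}(\Phi''+\zeta\Phi'^2)=0,\qquad\Phi(1,y)=\log2\cosh y .
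$$
Then $\mathcal P=\Phi(0,0)-\frac{\beta^2}2\int_0^1t\zeta\,dt$. The spatial derivatives of $\Phi$ are bounded and $0<\Phi''\le1$. For $t\ge q_*$ we have $\Phi=\log2\cosh y+\beta^2(1-t)/2$.

Let $dX_t=\beta^2\zeta\Phi'(t,X_t)dt+\beta\,dB_t$ with $X_0=0$. Let $M_t,U_t,V_t$ be the values of $\Phi',\beta\Phi'',\beta^2\Phi'''$ at $(t,X_t)$. Itô's formula gives
$$
dM_t=U_t\,dB_t,\qquad dU_t=-\beta\zeta U_t^2dt+V_t\,dB_t . \tag{3}
$$
Optimality of the Parisi measure gives $EM_t^2=t$ on its support. All these facts are in [13, Theorem 1.1 and Section 2]. With (3) they imply, for $t<q_*$,
$$
EU_t^2=1,\qquad EU_t=\beta\int_t^1\zeta,\qquad EV_t^2=2\beta\zeta(t)\,EU_t^3 . \tag{4}
$$

For small $\epsilon>0$, set
$$
q=q_*+\epsilon^{5/2},\qquad p=q-\epsilon,\qquad\sigma=\beta\sqrt\epsilon,\qquad\alpha=\beta(1-q).
$$
Until Section VI, the constants $c,C>0$ depend only on $\beta$. The right derivative of $EU_t^2$ at $q_*$ is $-2\beta(1-x)EU_{q_*}^3<0$. Hence, for $t\le q$,
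$$
EU_t^2\le1,\qquad 1-EU_q^2\asymp\epsilon^{5/2},\qquad EM_t^2=t+O(\epsilon^5),\qquad EU_t=\beta\int_t^1\zeta+O(\epsilon^5). \tag{5}
$$

The function $\theta_t=1-E[U_qU_t]$ satisfies
$$
|\theta_t'|\le C,\qquad\theta_t\ge c\,(q-t). \tag{6}
$$
The first bound follows from (3), because $E[U_q|X_t]$ is a uniformly Lipschitz function of $X_t$. For the second, (5) gives $2\theta_t\ge E(U_q-U_t)^2\ge E\operatorname{Var}(U_q|X_t)$. The last quantity is nonincreasing in $t$. By (3) and $EV_{q_*}^2>0$, it is at least $c(q-t)$ for small $q-t$.

### B. A Ward identity

Shifting the path $X$ gives the identity that replaces the BRST relations in our setting. Let $a\in L^2[0,q]$ vanish on $[p,q]$. Put $\hat a_t=\int_0^ta$, $\hat a=\hat a_q$, and
$$
\Xi_a=\int_0^qa\,dB+\int_0^q(2\beta\hat a-\beta\zeta\hat a_t)\,dM_t .
$$

**Lemma 1.** *For every deterministic $b\in L^2[0,q]$,*
$$
E\Big[U_q\Xi_a\int_0^qb\,dM\Big]=\int_0^qb\;d[\hat a_t(1-\theta_t)],
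$$
$$
E[U_q\Xi_a^2]=\|a\|^2EU_q-\beta\int_0^q\zeta\;d[\hat a_t^2(1-\theta_t)]+2\beta\hat a^2(1-\theta_q).
$$

*Proof.* By continuity we may take $a$ smooth and $b$ a step function. All the integrals are then pathwise smooth functionals of $X$. Let $\partial$ be the derivative along $X_t\mapsto X_t+\lambda\beta\hat a_t$ at $\lambda=0$. Differentiating Girsanov's formula gives
$$
E[\partial G]=E\Big[G\int(a-\beta\zeta\hat a_tU_t)\,dB\Big].
$$
Since $U_q=\beta(1-M_q^2)$, we have $\partial U_q=-2\beta\hat aM_qU_q$. Applying the formula to $U_qG$ therefore gives $E[U_q\Xi_aG]=E[U_q\,\partial G]$. It remains to insert
$$
\partial M_t=\hat a_tU_t,\qquad\partial\,\Xi_a=\|a\|^2-\beta\int\zeta\,d(\hat a_t^2U_t)+2\beta\hat a^2U_q .\qquad\square
$$

## III. THE DE DOMINICIS–YOUNG HYPOTHESIS REVISITED

The argument of [6] assumed that the equilibrium solutions have zero complexity. This is the content of (b), which we prove along with (a).

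### A. The static bound

Let $\mathcal D=\{m\in[-1,1]^N:|m|^2\ge q_*\}$, and let $g$ be an independent standard Gaussian vector. For fixed $\tau\ge0$,
$$
E\max_{\mathcal D}\,[F(m)+\tau\langle g,m\rangle]\le\mathcal P+\tau^2/2+o(1). \tag{7}
$$

To see this we use Guerra's bound [1] at zero temperature and fixed self-overlap $|m|^2=Q$, as in [10]. It states that
$$
E\max\Big[\frac\beta2\langle m,Jm\rangle+\frac1N\sum_ih_i(m_i)\Big]\le\frac1N\sum_i\Psi_i(0,0)-\frac{\beta^2}2\int_0^Qt\zeta\,dt,
$$
where $\Psi_i$ solves the Parisi equation with $\Psi_i(Q,y)=\max_{|m|\le1}[ym+h_i(m)]$.

Take $h_i(m)=s(m)+\tau g_im$ and $Q\ge q_*$. Then $\Psi_i(0,0)=\Phi(0,\tau g_i)-\beta^2(1-Q)/2$. Adding $\beta^2(1-Q)^2/4$ and using $\Phi''\le1$ gives $\mathcal P+\tau^2/2$. A grid in $Q$, uniform continuity and Gaussian concentration yield (7). The case $\tau=0$ proves (a).

### B. Covering the low-lying solutions

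Fix $K\ge1$ and then a small $\tau$. Write $J=J_0+\tau J_1$, where $J_0/\sqrt{1-\tau^2}$ and $J_1$ are independent GOE matrices. Let $F_0$ and $\mathcal T_0$ be built from $J_0$.

The function $2F-F_0$ is the TAP functional of $\sqrt{1+3\tau^2}$ times a GOE matrix. By (7) it is w.h.p. at most $\mathcal P+C\tau^2$ on $\mathcal D$. So every $m\in\mathcal D$ with $F(m)\ge\mathcal P-\tau^2$ belongs to
$$
\mathcal D_0=\{m\in\mathcal D:F_0(m)\ge\mathcal P-C\tau^2\}.
$$
By (7) and concentration, $E_g\max_{\mathcal D_0}\langle g,m\rangle\le C\tau$ w.h.p. Sudakov's minoration then covers $\mathcal D_0$ by $e^{CN/K^2}$ balls of radius $K\tau$. Their centres lie in $\mathcal D_0$ and depend only on $J_0$.

### C. The number of solutions in one ball

Condition on $J_0$, with $\|J_0\|\le3$, and count solutions on the event $\|J_1\|\le3$. Below, $o_\tau$ denotes quantities that vanish as $N\to\infty$ and then $\tau\to0$, at fixed $K$.

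Let $m_0$ be a centre, and put $Y_0=\beta J_0m_0-\beta^2(1-|m_0|^2)m_0$. A solution in this ball has $Y=Y_0+y$ with $|y|\le CK\tau$. Set
$$
m_1=\tanh Y_0,\qquad\mathsf K=\beta J_0-\beta^2(1-|m_1|^2),\qquad\mathsf G=1-\mathsf K\operatorname{diag}(1-m_1^2),\qquad\lambda=K^{-3}.
$$
We bound the two factors of the Kac–Rice integral over $y$.

The Jacobian $\nabla\mathcal T$ has bounded norm, and $N^{-1}\|\nabla\mathcal T-\mathsf G\|_{HS}^2=o_\tau$. Therefore
$$
|\det\nabla\mathcal T|\le e^{No_\tau}\det(\mathsf G^T\mathsf G+\lambda)^{1/2}. \tag{8}
$$

The vector $\mathcal T(Y)$ is Gaussian, with mean $\mathcal T_0(Y)$ and covariance $\beta^2\tau^2(|m|^2+m\otimes m)$. This covariance is within a factor $1+o_\tau$ of its value at $m_0$.

Split the integral according to the set $I=\{i:|y_i|>\sqrt\tau\}$. It has at most $CK^2\tau N$ elements, so there are $e^{No_\tau}$ choices. Let $\Pi$ project orthogonally to $m_0$, to $m_1$, and to the columns of $\mathsf K$ indexed by $I$. Taylor expansion outside $I$ gives
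$$
\Pi\mathcal T_0(Y)=\Pi(\mathcal T_0(Y_0)+\mathsf Gy)+O(K^2\tau^{3/2}).
$$
The density of $\mathcal T(Y)$ at zero is thus at most
$$
e^{N(o_\tau+C\lambda K^2)}(2\pi v)^{-N/2}\exp\Big[-\frac N{2v}\big(|\Pi(\mathcal T_0(Y_0)+\mathsf Gy)|^2+\lambda|y|^2\big)\Big],
$$
with $v=(1+o_\tau)\beta^2\tau^2|m_0|^2$. The integral of this expression is at most $e^{N(o_\tau+C/K)}\det(\mathsf G^T\Pi\mathsf G+\lambda)^{-1/2}$.

Since $1-\Pi$ has rank $No_\tau$, this determinant cancels the one in (8), up to $e^{No_\tau}$. The expected number of solutions in all the balls is therefore at most $e^{N(C/K+o_\tau)}$. Taking $K$ large and $\tau$ small, Markov's inequality proves (b).

## IV. THE BRAY–MOORE CALCULATION AROUND AN ANCESTOR

### A. The law of the local fields

We write $X,M,U,V$ for the values at time $p$, and set
$$
\ell=EU^3,\qquad\kappa=\tfrac12\epsilon EV^2,\qquad k_0=\beta x\epsilon .
$$
By (4), $\kappa=\ell k_0+O(\epsilon^2)$. The ancestor will have magnetization $M$. We parametrize a solution near it by a real variable $z$ at each site:
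$$
\bar Y=X+\beta^2M\int_p^q\zeta,\qquad Y=\bar Y+\sigma z,\qquad m=\tanh Y,
$$
$$
u=\frac{m-M}{\sqrt\epsilon},\qquad D=\partial_zu=\beta(1-m^2),\qquad S=zu-D .
$$

Let $\gamma$ be the standard Gaussian law, and let $H_2=z^2-1$ and $H_3=z^3-3z$. For random variables, $O(\cdot)$ refers to each fixed conditional $L^r$ norm given $X$, uniformly in $X$ and small $\epsilon$.

The Parisi equation gives $\bar m:=\tanh\bar Y=M-\epsilon V/2+O(\epsilon^2)$. Taylor expansion then yields
$$
u=\bar Dz+\tfrac12\sqrt\epsilon\,\bar VH_2+\epsilon R(z),\qquad S=UH_2+\tfrac12\sqrt\epsilon\,VH_3+O(\epsilon). \tag{9}
$$
Here $\bar D=U+O(\epsilon)$ and $\bar V=V+O(\epsilon)$ are chosen so that $R$ is orthogonal to $z$ and $H_2$ under $\gamma$. Both $R$ and $R'$ are bounded by a fixed polynomial.

Because its drift is bounded, $X$ has a density bounded above and below near zero. So $P(|\bar m|\le\sigma)\asymp\sqrt\epsilon$. Consequently
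$$
\varrho=\epsilon^{7/4}+\epsilon^{3/2}\mathbf 1_{|\bar m|\le\sigma}\qquad\text{satisfies}\qquad E\varrho\le C\epsilon^{7/4},\quad E\varrho^2\le C\epsilon^{7/2}.
$$

**Proposition 2.** *For small $\epsilon$ there is a conditional law $\nu=L\gamma$ of $z$ given $X$ with the following properties.*

1. *$E[z|X]=E[u|X]=0$ and $Eu^2=1$. Hence $Em^2=q$ and $ED=\alpha$.*
2. *$1-ED^2\asymp\epsilon^{5/2}$.*
3. *$k:=ES=k_0+O(\epsilon^{7/4})$, $L^{\pm1}=O(1)$, and $\log L=\frac k2S+\psi$ with $\psi=O(\varrho)$.*
4. *$F_\epsilon:=E[\log2\cosh Y-\frac12Ym]+\frac{\beta^2}4(1-q^2)=\mathcal P-\dfrac{k^2\kappa}{12x}+o(\epsilon^3)$.*

By the TAP equations, $F_\epsilon$ is the value of $F$ at a solution whose fields have the law of $Y$.

*Proof.* We perturb the transition law of the diffusion. Let $L_0\gamma$ be the law of $z=(X_q-\bar Y)/\sigma$ given $X$, with expectation $E_0$. Since $M_t$ is a martingale, $E_0[z|X]=E_0[u|X]=0$. By (5), $E_0u^2=1+O(\epsilon^4)$.

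Take as reference the process $X+\beta^2M\int_p^t\zeta+\beta\bar B_{t-p}$, with $\bar B$ a Brownian motion, so that $z=\bar B_\epsilon/\sqrt\epsilon$. The Girsanov density is the stochastic exponential of $\beta\int\zeta(\Phi'-M)\,d\bar B$. Its integrand is bounded, so $L_0^{\pm1}=O(1)$. Along the reference process, at time $p+t$,
$$
\Phi'-M=U\bar B_t+\tfrac12V(\bar B_t^2-t)+O(\epsilon^{3/2}).
$$
Moreover $\int_p^q(\zeta-x)^2(t-p)\,dt=O(\epsilon^{7/2})$. Hence
$$
L_0=1+\tfrac12k_0UH_2+\tfrac16k_0\sqrt\epsilon\,VH_3+O(\epsilon^{7/4}). \tag{10}
$$

We now change the cubic coefficient while keeping the two conditional means. On $\{|z|\le\epsilon^{-1/10}\}$, expanding $\tanh$ shows that $1,z,u$ span the same space as $1,z,\varphi$, where
$$
\varphi=\frac{\bar mz^2+\sigma z^3/3}{|\bar m|+\sigma}+O\big(\sigma(1+z^4)\big).
$$
The Gram matrix of $1,z,\varphi$ is uniformly nondegenerate. Let $\Pi$ project orthogonally to this space, in $L^2$ of the measure $L_0\gamma$ restricted to that set. Define
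$$
L=L_0(1+\omega),\qquad\omega=\Pi\Big[\tfrac1{12}k_0\sqrt\epsilon\,VH_3+\lambda\mathbf 1_{|\bar m|\le\sigma}H_2\Big],
$$
with $\omega=0$ outside the set. For any $\lambda$, this preserves the total mass and both conditional means.

Since $V=O(|\bar m|+\epsilon)$, we have $\Pi(VH_3)=VH_3+O(\sigma)$. By parity, the first term of $\omega$ therefore changes $Eu^2$ by $O(\epsilon^2)$.

When $|\bar m|\le\sigma$, the cubic coefficient of $\varphi$ is bounded below. At those sites,
$$
E_0[u^2\,\Pi H_2|X]=U^2\|\Pi H_2\|^2+O(\sigma)\ge c .
$$
The second term thus changes $Eu^2$ by $\lambda$ times a number of order $\sqrt\epsilon$. Some $\lambda=O(\epsilon^{3/2})$ gives $Eu^2=1$ exactly. For this choice, $|\omega|\le1/2$ and
$$
\omega=\tfrac1{12}k_0\sqrt\epsilon\,VH_3+O(\varrho),\qquad E\big|E_0[\omega u^2|X]\big|=O(\epsilon^2). \tag{11}
$$
This proves property 1. Equations (9)–(11) give $L=1+\frac12k_0S+O(\varrho)$. As $E_\gamma S=0$, property 3 follows.

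Expand $D^2$ as a polynomial in $m-M=\sqrt\epsilon\,u$. Its constant and linear terms are orthogonal to $\omega$. By (11), the others contribute $O(\epsilon^3)$. Thus $ED^2=EU_q^2+O(\epsilon^3)$, and (5) gives property 2.

For property 4, Itô's formula gives
$$
E[\Phi(q,X_q)-\tfrac12X_qM_q]=\Phi(0,0)-\frac\beta2\int_0^qEU_t\,dt .
$$
With (5), the expression defining $F_\epsilon$ equals $\mathcal P+O(\epsilon^5)$ under $E_0$. Modulo the span of $1,z,u$,
$$
\log2\cosh Y-\tfrac12Ym\equiv\beta\epsilon\Big(\int_0^zu-\tfrac12zu\Big)\equiv-\tfrac1{12}\beta\epsilon^{3/2}VH_3+O(\epsilon^2).
$$
Pairing this with (11), and using $E_\gamma H_3^2=6$, gives $-\beta\epsilon k_0\kappa/12+o(\epsilon^3)$. $\square$

### B. The calculation for two solutions

The complexity of solutions with this law of the fields will be
$$
\Sigma_1=\tfrac14k^2-\mathrm{KL}(\nu\|\gamma).
$$
All relative entropies are conditional on $X$ and averaged over it.

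Let $\pi$ be a coupling of two copies $z,z'$ of $\nu$ given $X$, with $\rho=E[uu']\in[0,1)$. Set
$$
c_\pm=\sqrt{\frac{1\pm\rho}2},\qquad z_\pm=\frac{z\pm z'}{2c_\pm},\qquad u_\pm=\frac{u\pm u'}{2c_\pm},\qquad S_\pm=z_\pm u_\pm-\frac{D+D'}2 .
$$
Then $E_\pi u_\pm^2=1$ and $S_\pm=(z_\pm-\partial_{z_\pm})u_\pm$. Let $\gamma_\rho$ be the law under which $z_+,z_-$ are independent standard Gaussians. Define
$$
k_\pm=E_\pi S_\pm,\qquad\Sigma_2(\pi)=\tfrac14(k_+^2+k_-^2)-\mathrm{KL}(\pi\|\gamma_\rho).
$$

**Proposition 3.** *We have $\Sigma_1=k^2\kappa/24+o(\epsilon^3)$. For small $\epsilon$, every such coupling satisfies $\Sigma_2(\pi)\le2\Sigma_1$.*

*Proof.* For any test function $T$, the entropy inequality gives
$$
\Sigma_2\le\tfrac14(k_+^2+k_-^2)-E_\pi T+E\log E_{\gamma_\rho}[e^T|X]. \tag{12}
$$

*Step 1: localization.* Let $v_\pm=E_\pi z_\pm^2$. The relative entropy is at least $\frac12\sum_\pm(v_\pm-1-\log v_\pm)$, while $|k_\pm|\le\sqrt{v_\pm}+\beta$. So $\Sigma_2\ge0$ forces $|k_\pm|\le C$.

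In this range take $T=\sum_\pm[\frac12k_\pm S_\pm-\frac16k_\pm^2(u_\pm^2-1)]$. Pointwise, $T\le C+\frac38(z_+^2+z_-^2)$. As $\epsilon\to0$, $u_\pm-Uz_\pm\to0$ locally uniformly, uniformly in $X$ and $\rho$. By dominated convergence, the right side of (12) tends uniformly to
$$
\tfrac12\sum_\pm E\,h(k_\pm U_{q_*}),\qquad h(y)=-\log(1-y+y^2/3)-y-y^2/6 .
$$
Since $h'(y)=-y^3/(9-9y+3y^2)$, the function $h$ is negative except at zero. Hence $\Sigma_2\ge0$ forces $k_\pm\to0$ as $\epsilon\to0$, uniformly in $\pi$.

*Step 2: a finer test function.* Put
$$
s_+=1+\frac{\rho(1-\rho)}{1+\rho},\qquad s_-=1-\rho,\qquad k_\pm=ks_\pm+y_\pm,
$$
$$
T=\sum_\pm\Big[\frac{k_\pm}2S_\pm-\frac{y_\pm}{2\beta}(u_\pm^2-1)\Big]+\psi(z)+\psi(z').
$$
Then (12) reads
$$
\Sigma_2\le\mathcal B(\rho,y):=E\log E_{\gamma_\rho}[e^T|X]-\tfrac14(k_+^2+k_-^2)-2E_\nu\psi .
$$
As $(\epsilon,y)\to0$, the Hessian of $\mathcal B$ in $y$ tends, uniformly in $\rho$, to the identity times
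$$
\tfrac12E(U_{q_*}-U_{q_*}^2/\beta)^2-\tfrac12<0 .
$$
For small $\epsilon$ and $y$ it follows that
$$
\mathcal B(\rho,y)\le\mathcal B(\rho,0)+C|\nabla_y\mathcal B(\rho,0)|^2 . \tag{13}
$$
If $E^T$ denotes the expectation tilted by $e^T$ conditionally on $X$, then
$$
\partial_{y_\pm}\mathcal B=\tfrac12(E^TS_\pm-k_\pm)-\tfrac1{2\beta}(E^Tu_\pm^2-1). \tag{14}
$$

At $\rho=0$ and $y=0$ we have $e^T=L(z)L(z')$, so the tilted law is $\nu\otimes\nu$. At this point, with $z,z'$ held fixed, $\partial_\rho\log\gamma_\rho=zz'$ and $\partial_\rho(S_++S_-)=-zu'-z'u$. Both have mean zero by property 1. Also $E^TS_\pm=k$ and $E^Tu_\pm^2=1$. Hence the following hold exactly:
$$
\mathcal B(0,0)=2\Sigma_1,\qquad\partial_\rho\mathcal B(0,0)=0,\qquad\nabla_y\mathcal B(0,0)=0 . \tag{15}
$$

*Step 3: expansion at $y=0$.* By (9),
$$
S_+=\bar DH_2(z_+)+\tfrac12\sqrt\epsilon\,\bar V\Big[c_+H_3(z_+)+\frac{c_-^2}{c_+}z_+H_2(z_-)\Big]+O(\epsilon),
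$$
$$
S_-=\bar DH_2(z_-)+\sqrt\epsilon\,\bar Vc_+z_+H_2(z_-)+O(\epsilon).
$$
The remainders have no Hermite components of total degree $0$, $2$ or $3$. They are uniform as $\rho\to1$, by the bound on $R'$.

Terms of order $\epsilon^{3/2}$ drop out of the next three expansions by parity:
$$
1=E_\nu u^2=E\bar D^2+\kappa+\ell k+O(\epsilon^{7/4}),\qquad E^TS_\pm=ks_\pm+O(\epsilon^{7/4}),
$$
$$
E^Tu_\pm^2=E\bar D^2+\kappa\,\frac{1\pm\rho^2}{1\pm\rho}+\ell ks_\pm+O(\epsilon^{7/4}).
$$
Thus $E\bar D^2=1-2\kappa+O(\epsilon^{7/4})$. Our choice of $s_\pm$ satisfies $s_\pm+(1\pm\rho^2)/(1\pm\rho)=2$. So (14) gives
$$
\nabla_y\mathcal B(\rho,0)=O(\epsilon^{7/4}). \tag{16}
$$

Next expand $\log E_{\gamma_\rho}[e^T|X]$ to the third cumulant, with error $O(\epsilon^4)$. Up to $O(\epsilon^{13/4})$, the terms of $\mathcal B$ containing $\psi$ add up to
$$
k\,(c_+^2s_++c_-^2s_--1)\,E\big[U\,E_\gamma(H_2\psi)\big],
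$$
and the middle factor is zero. The other terms give
$$
\mathcal B(\rho,0)=k^2\kappa\,G(\rho)+O(\epsilon^{13/4}), \tag{17}
$$
where
$$
G=\sum_\pm\Big(\frac{s_\pm^3}6-\frac{s_\pm^2}2\Big)+\frac38c_+^2s_+^2+\frac{(c_-^2s_++2c_+^2s_-)^2}{8c_+^2}.
$$
Substituting $c_\pm$ and $s_\pm$, we find on $[0,1]$
$$
G(\rho)=\frac1{12}-\frac{\rho^2(6+3\rho-3\rho^2-3\rho^3+\rho^4)}{12(1+\rho)^3}\le\frac1{12}-\frac{\rho^2}{24}.
$$
At $\rho=0$ this gives the value of $\Sigma_1$, which is in particular positive.

*Step 4: small overlaps.* On $\rho\le1/2$, the errors in (16) and (17) obey the same bounds after two derivatives in $\rho$. Indeed, in the coordinates $(z,z')$ a derivative acts only on smooth scalar coefficients or on the density $\gamma_\rho$. In the latter case it inserts a polynomial, which Hölder's inequality absorbs. The function $\psi$ is never differentiated.

By (15), these errors are therefore $O(\epsilon^{7/4}\rho)$ and, after subtracting the value at zero, $O(\epsilon^{13/4}\rho^2)$. For $\rho\ge1/2$ the same bounds are immediate. Whenever $\Sigma_2\ge0$, Step 1 and (13) now give
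$$
\Sigma_2-2\Sigma_1\le-\big(k^2\kappa/24-C\epsilon^{13/4}\big)\rho^2\le0 .\qquad\square
$$

## V. ROLE OF THE SUPERSYMMETRY IN THE HESSIAN

Plefka's condition controls the bulk of the Hessian spectrum. The isolated eigenvalues are governed by two quadratic expressions, whose signs we now determine.

Draw the path $B$ up to time $p$, and then $z$ from $\nu$. Let $\mathcal H$ be the closed space of variables $w=b^0+\int_0^pb\,dM+b^1u$ with deterministic coefficients. Since $U_t$ is bounded, the Burkholder inequality gives $\|w\|_4\le C\|w\|$. Also $P(D<\delta)\to0$ as $\delta\to0$, uniformly in small $\epsilon$. Hence
$$
E[Dw^2]\ge c\|w\|^2\qquad(w\in\mathcal H). \tag{18}
$$
For $a\in L^2[0,p]$ and $w\in\mathcal H$, define
$$
\mathcal Q(a,w)=E\Big[D\Big(\int a\,dB+w\Big)^2\Big]-2E\Big[w\int a\,dM\Big]-\alpha\|a\|^2+2\beta\hat a^2,
$$
$$
\mathcal R(w)=E[D(z+w)^2]-2E[uw]-E[uz]+2\beta\epsilon .
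$$

### A. Directions along the ancestor

**Proposition 4.** *For small $\epsilon$ and every $a\ne0$, there is a centred $w\in\mathcal H$ with $\|w\|\le C\|a\|$ and $\mathcal Q(a,w)<0$.*

*Proof.* First compute under $E_0$, where $D=U_q$ and $m=M_q$, and call the result $\mathcal Q_0$. Take
$$
w=\int_0^q(2\beta\hat a-\beta\zeta\hat a_t+b_t)\,dM_t,
$$
and put $\Theta_t=\hat a_t\theta_t$. Lemma 1 and (5) give
$$
\mathcal Q_0\le\beta\int_0^q\zeta\,d(\hat a_t^2\theta_t)-2\beta\hat a^2\theta_q-2\int_0^qb\,d\Theta+\beta\|b\|^2+C\epsilon^5\|a\|^2 .
$$
The first two terms have a nonpositive sum, by integration by parts, because $\theta\ge0$ and $\zeta$ increases to $1$.

Choose $b=\Theta'/\beta$ on $[0,p]$. On $[p,q]$ choose $b=[\beta(\zeta-x)-c_1]\hat a$, with a small constant $c_1>0$. The integrand of $w$ is then constant on $[p,q]$, so $w$ defines an element of $\mathcal H$. By (5) and (6), the interval $[p,q]$ contributes
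$$
\hat a^2\big[-2c_1(\theta_p-\theta_q)+\beta c_1^2\epsilon+O(\epsilon^2)\big]\le-c\epsilon\hat a^2 .
$$
Thus $\mathcal Q_0\le-c\,\mathcal E+C\epsilon^5\|a\|^2$, where $\mathcal E=\int_0^p\Theta'^2+\epsilon\hat a^2$.

On $[0,p]$ we have $a=\Theta'/\theta-\Theta\theta'/\theta^2$ and $\Theta_t^2\le C(q-t)\mathcal E$. With (6), this gives $\|a\|^2\le C\epsilon^{-2}\mathcal E$. So $\mathcal Q_0\le-c\epsilon^2\|a\|^2$.

Finally, $\omega=O(\epsilon^{3/2})$ is conditionally orthogonal to $1$ and $m$. Passing from $E_0$ to $E$ therefore changes the conditional means of the polynomials $D(m-M)^j$, $j=0,1,2$, by $O(\epsilon^{5/2})$. Hence $|\mathcal Q-\mathcal Q_0|\le C\epsilon^{5/2}\|a\|^2$. $\square$

### B. The direction from the ancestor to the solution

**Proposition 5.** *We have $\min_{\mathcal H}\mathcal R=k\kappa/2+o(\epsilon^2)$, which is positive for small $\epsilon$.*

*Proof.* We compare $\nu$ with the law $\nu_1\propto\exp(k\int_0^zu)\,\gamma$. This is a Gaussian tilted by a power of $\cosh Y$, the form taken by the supersymmetric solution of [5]. By (9) and property 3,
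$$
\nu-\nu_1=\big(\tfrac1{12}k\sqrt\epsilon\,VH_3+O(\varrho)\big)\gamma . \tag{19}
$$
Under $\nu_1$, integration by parts gives $E_1[(z-ku)G|X]=E_1[\partial_zG|X]$.

Put $w_0=2\sigma m-ku$ and $\xi_0=z+w_0$. Since $\partial_zD=-2\sigma mD$,
$$
E_1[D\xi_0G|X]=E_1[D\,\partial_zG|X]. \tag{20}
$$
It follows that
$$
\mathcal O=D\xi_0^2-u(z-ku)+(k-2\beta\epsilon)D^2
$$
has $E_1\mathcal O=0$. Properties 1 and 2 give $\mathcal R(w_0)=E\mathcal O+O(\epsilon^{7/2})$. Using (9) and $2\sigma mD=-\sqrt\epsilon\,V+O(\epsilon)$, we find $\mathcal O=\frac12\sqrt\epsilon\,VH_3+O(\epsilon)$. So (19) yields $\mathcal R(w_0)=k\kappa/2+o(\epsilon^2)$.

Apply (20) to $G=1$ and to $G=u$, and use (19). This gives $|E[(D\xi_0-u)w]|\le C\epsilon^{3/2}\|w\|$ on $\mathcal H$. Now
$$
\mathcal R(w_0+w)=\mathcal R(w_0)+2E[(D\xi_0-u)w]+E[Dw^2].
$$
By (18), the minimum exists and differs from $\mathcal R(w_0)$ by $O(\epsilon^3)$. $\square$

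The cubic term in (19), which measures the departure from the supersymmetric law, is thus responsible for the unstable direction.

## VI. CONNECTION WITH EXACT SOLUTIONS AT FINITE $N$

We now fix a small $\epsilon$, and constants may depend on it. A random variable and the vector of its $N$ independent copies are denoted by the same letter. Errors $o(1)$ are in probability, as $N\to\infty$.

### A. Construction of the ancestor

We use the Gaussian conditioning scheme of [18, 12]. Let $e_0,\dots,e_n$ be orthonormal random variables. Suppose $e_j$ is a function of independent standard Gaussians $g_1,\dots,g_j$ and of independent side information. Let $\Gamma$ be the linear map $e_j\mapsto g_{j+1}$, where $g_{n+1}$ is one more independent Gaussian.

The corresponding vectors can be coupled with a GOE matrix $J$ so that
$$
Je_j=g_{j+1}+\sum_{i<j}E[g_{i+1}e_j]\,e_i+o(1). \tag{21}
$$
Moreover, given all these vectors, $J$ is still GOE on the orthogonal complement of $\mathcal S=\operatorname{span}(e_0,\dots,e_n)$.

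Indeed, reveal the products of $J$ with the Gram–Schmidt vectors one at a time. The components along earlier vectors are fixed by symmetry. The rest is a fresh standard Gaussian vector, apart from finitely many directions, and we complete it to $g_{j+1}$. The law of large numbers gives (21).

In particular, for bounded $y=v+y_\perp$ with $v\in\mathcal S$ and $y_\perp\perp\mathcal S$,
$$
\langle y,Jy\rangle=2\langle\Gamma v,y\rangle+\langle y_\perp,Jy_\perp\rangle+o(1). \tag{22}
$$

Apply this with $h=p/n$, $e_0=1$, and
$$
g_j=\frac{B_{jh}-B_{(j-1)h}}{\sqrt h},\qquad e_j=\frac{M_{jh}-M_{(j-1)h}}{\sqrt h}\qquad(1\le j\le n).
$$
The side information consists of the Brownian bridges. The $e_j$ are orthonormal by (4). Also $E[g_ie_j]$ is zero for $i\neq j$, and is the average of $EU_t$ over the $j$th interval for $i=j$.

Summing (21), and letting $n\to\infty$ after $N\to\infty$, the vector $JM$ approaches $B_p+\int_0^pEU_t\,dM_t$. Integration by parts and (4) turn this into
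$$
\beta JM=\bar Y+\beta\alpha M+o_n(1), \tag{23}
$$
where $o_n(1)$ vanishes in that double limit.

### B. The planted model

Let $P$ project onto $\mathcal S^\perp$, and let $\phi$ be the centred Gaussian density on $\mathcal S^\perp$ with covariance $N^{-2}I$. Put
$$
\mathsf r(z)=P(z+\alpha u)-PJPu,\qquad\mathsf p(z)=E[\phi(\mathsf r(z))\mid\text{ancestor}].
$$
Define the random measure
$$
\mu(dz)=\frac{\phi(\mathsf r(z))}{\mathsf p(z)}\prod_i\nu(dz_i|X_i).
$$
Its expected mass is one, so it defines a joint *planted* law of the ancestor, $J$ and $z$.

Under this law the sites are independent copies of the variables of Section V, and $|\mathsf r(z)|\le2/N$ w.h.p. On $(\mathcal S+\mathbb Ru)^\perp$, the matrix $J$ is the compression of an independent GOE matrix $W$.

Since $u$ and $z$ are conditionally centred, they are asymptotically orthogonal to $\mathcal S+J\mathcal S$. Hence $Ju=z+\alpha u+o(1)$. With (23), this gives $\mathcal T(Y)=o_n(1)$.

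For $D'\in(0,\beta]^N$, regarded as a diagonal matrix, let
$$
\mathsf A(D')=D'^{-1}+\alpha-J-2\beta\,m\otimes m .
$$
When $|m|^2=q$, the matrix $\mathsf A(D)$ is the Hessian of $F_{TAP}$.

**Proposition 6.** *There are $c_0,C_0>0$ such that, for every $\eta>0$ and all large fixed $n$, the following hold w.h.p. under the planted law.*

- **(G1)** *$\|J\|\le C_0$ and $|\mathcal T(Y)|\le\eta$. The quantities $F(m),|m|^2,|D|^2$ are within $\eta$ of $F_\epsilon,q,ED^2$.*
- **(G2)** *Whenever $|D'-D|\le c_0$, the matrix $\mathsf A(D')$ has one eigenvalue below $-c_0$ and all others above $c_0$.*
- **(G3)** *$|\det(\mathsf A(D)D)|=e^{N\alpha^2/2+o(N)}$.*

*Proof.* Property (G1) follows from the preceding remarks and (22). For (G2) we show uniform positivity on a hyperplane and uniform negativity on one vector.

*Positivity.* Let $y\perp Pu$ be a unit vector, and write $y=v+y_\perp$ as in (22). Consider the supremum of $-\langle y,\mathsf A(D')y\rangle$ over $y$ and $D'$. By the Sudakov–Fernique inequality and concentration, we obtain an upper bound, up to $o(1)$, on replacing $\langle y_\perp,Wy_\perp\rangle$ by $2|y_\perp|\langle g,y\rangle$. Here $g$ is a fresh Gaussian vector.

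For bounded $w\in\operatorname{span}(e_0,\dots,e_n,u)$ we have $\langle w,y-v\rangle=o(1)$. Put $\xi=\Gamma v+|y_\perp|g+w$. Completing the square,
$$
2\langle\xi,y\rangle-\langle y,D'^{-1}y\rangle\le\langle\xi,D'\xi\rangle-\beta^{-1}(1-|D'\xi|)_+^2 .
$$
The fourth moment of $\xi$ is bounded uniformly in $n$. So replacing $D'$ by $D$ costs $O(\sqrt{c_0})$. By the law of large numbers, it suffices to show that for large $n$ and every $\|v\|\le1$, some $w$ with $\|w\|\le C$ makes
$$
\mathcal V=E[D\xi^2]-2E[vw]-\alpha+2\beta E[Mv]^2-\beta^{-1}(1-\|D\xi\|)_+^2
$$
at most $-c$, with $c$ independent of $n$.

Suppose this fails along a sequence $v_n=a_n^0+\int a_n\,dM$ with $n\to\infty$. Pass to a weak limit $a$ of $a_n$. Let $w$ be given by Proposition 4, or $w=0$ if $a=0$, and choose grid approximations $w_n\to w$.

The variable $\Gamma v_n+(1-\|v_n\|^2)^{1/2}g$ is a standard Gaussian, jointly Gaussian with $B$. Its covariance with $B_t$ tends to $\hat a_t$. Jointly with $(B,z)$, it thus converges in law to $\int a\,dB+(1-\|a\|^2)^{1/2}g$. Consequently $\limsup\mathcal V\le\mathcal Q(a,w)<0$ if $a\ne0$. If $a=0$, the limit of $\mathcal V$ is $-\beta^{-1}(1-\|D\|)^2$, which is negative by property 2. Both cases are contradictions.

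*Negativity.* Let $w_*$ minimize $\mathcal R$, and put $\xi=z+w_*$. Then $y^0=D\xi-u$ is orthogonal to $\mathcal H$. Apply the scheme of Section VI.A to $W$, with $(B,z)$ as side information, along the iteration
$$
y^{j+1}=y^0+D\,\Gamma y^j .
$$
Here $\Gamma$ is an isometry into Gaussians independent of $(B,z)$. All $y^j$ are orthogonal to $\mathcal H$, and successive differences contract by the factor $\|D\|<1$.

For $y=u+y^j=D(\xi+\Gamma y^{j-1})$, equation (22) for $W$ shows that $-\langle y,\mathsf A(D)y\rangle$ converges to
$$
E[uz]+\alpha+2E[(\xi+\Gamma y^j)y^j]-E[y^2/D]-\alpha Ey^2+2\beta\epsilon .
$$
As $j\to\infty$ this tends to $\mathcal R(w_*)>0$. Fix a large $j$, independently of $n$. Since $\xi+\Gamma y^{j-1}$ has a finite fourth moment, the vector $D'(\xi+\Gamma y^{j-1})$ works for every $D'$ close to $D$. This proves (G2).

The matrix $\mathsf A(D')D'$ equals the identity plus a bounded matrix times $D'$. Thus (G1) and (G2) also imply
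$$
c|y|\le|\mathsf A(D')D'y|\le C|y|. \tag{24}
$$

*The determinant.* This is the classical calculation of [4, 17]. For $t\in[0,1]$ let $\mathsf B_t=D^{-1}+t^2\alpha-tW$. The same comparison gives $\mathsf B_t\ge\beta^{-1}(1-\|D\|)^2-o(1)$.

For $\lambda\ge0$, the limit $G$ of $N^{-1}\operatorname{tr}(\mathsf B_t+\lambda)^{-1}$ satisfies Pastur's equation [25],
$$
G=E\big[(D^{-1}+t^2\alpha+\lambda-t^2G)^{-1}\big].
$$
The right side is a contraction of $[0,\alpha]$, because $ED^2<1$. Continuation from large $\lambda$ identifies $G$ with its fixed point, which is $\alpha$ at $\lambda=0$. Gaussian integration by parts gives $N^{-1}\operatorname{tr}(W\mathsf B_t^{-1})\to t\alpha^2$.

So the derivative of $N^{-1}\log\det(\mathsf B_tD)$ tends to $t\alpha^2$, whose integral is $\alpha^2/2$. The matrices $\mathsf A(D)D$ and $\mathsf B_1D$ differ by bounded rank, and both satisfy bounds of the form (24). This proves (G3). $\square$

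### C. The second moment

Call $z$ *typical* if the following three quantities are at most $\delta_N$, where $\delta_N\to0$ slowly:

- the quadratic Wasserstein distance between the empirical law of $(X_i,z_i)$ and its limit;
- $|N^{-1}\sum_i\log L(z_i)-\mathrm{KL}(\nu\|\gamma)|$;
- $|z-Pz|+|u-Pu|$.

Call $z$ *good* if, in addition, $|\mathsf r(z)|\le2/N$ and (G1)–(G3) hold. Let $Z$ be the $\mu$-mass of the good points. Proposition 6 gives $EZ\to1$.

The vector $PJPu$ has covariance $|Pu|^2+Pu\otimes Pu$ on $\mathcal S^\perp$. For typical $z$, this gives
$$
\mathsf p(z)=\gamma^{\otimes N}(z)\exp\big[N(k^2/4-\alpha^2/2)+o(N)\big]. \tag{25}
$$

*Nearby points.* Fix a small $r>0$, independent of $\eta$. We claim that for every good point, with field $Y_0$,
$$
\mu\{z\text{ good}:|Y-Y_0|\le r\}\le e^{-N\Sigma_1+o(N)} . \tag{26}
$$
By (25), on good points $\mu$ has Lebesgue density $e^{N(\alpha^2/2-\Sigma_1)+o(N)}\phi(\mathsf r(z))$. Put $m_0=\tanh Y_0$, and change variables by
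$$
z\mapsto\sigma^{-1}\big[Y-\beta(J-\alpha+2\beta\,m_0\otimes m_0)\tanh Y\big].
$$
This map is injective on the ball, by (24) with $D'$ the secant slopes of $\beta\tanh$. At a good point its Jacobian differs from the matrix in (G3) by rank two, so the absolute determinant is $e^{N\alpha^2/2+o(N)}$.

Orthogonally to $\mathcal S+J\mathcal S+\mathbb Rm_0$, the map equals $\mathsf r(z)$ plus a constant. The finitely many other coordinates contribute a power of $N$. Integrating $\phi$ proves (26).

For two good points, the bound on $\mathsf r$ gives $|z-z'|\le C|u-u'|+o(1)$. Hence there is $r_0>0$ such that $\langle u,u'\rangle>1-r_0$ implies $|Y-Y'|\le r$.

*Distant points.* Let $z,z'$ be typical, with $\rho=\langle u,u'\rangle\in[-1/N,1-r_0]$. Pass to the combinations $u_\pm$, which are orthonormal up to $o(1)$.

The images of two orthonormal vectors under a GOE matrix have identity covariance, except on the $2\times2$ block of their components along those vectors. On that block the covariance is $2$ on the symmetric part and $0$ on the antisymmetric part. The smoothing by $\phi$ makes the degenerate direction cost at most a power of $N$.

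At the target values $z_\pm+\alpha u_\pm$, the diagonal entries of the block are $k_\pm+2\alpha+o(1)$, where $k_\pm=\langle z_\pm,u_\pm\rangle-\alpha$. The symmetric off-diagonal entry is $o(1)$, since $\langle z,u\rangle-\langle z',u'\rangle=o(1)$. Therefore
$$
\frac{E[\phi(\mathsf r(z))\phi(\mathsf r(z'))\mid\text{ancestor}]}{\mathsf p(z)\mathsf p(z')}\le\frac{\gamma_\rho^{\otimes N}(z,z')}{\gamma^{\otimes N}(z)\gamma^{\otimes N}(z')}\,e^{N(k_+^2+k_-^2-2k^2)/4+o(N)} .
$$

The exponential rate on the right is a bounded continuous function of finitely many overlaps. Typicality makes these overlaps uniformly integrable. Apply Sanov's theorem to the triples $(X_i,z_i,z_i')$. The expected $\mu\otimes\mu$-mass of these pairs is then at most
$$
\exp\Big[N\sup_\pi\big(\Sigma_2(\pi)-2\Sigma_1\big)+o(N)\Big]\le e^{o(N)},
$$
by Proposition 3.

*Negative overlaps.* The integral of $\langle u,u'\rangle$ over good pairs is a squared norm, hence nonnegative. Since $\langle u,u'\rangle\le2$, the good pairs with $\rho\ge-1/N$ have mass at least $Z^2/(2N+1)$.

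Combining the three cases, and using $\Sigma_1>0$, we obtain $EZ^2\le e^{o(N)}$. The Paley–Zygmund inequality gives
$$
P(Z\ge1/2)\ge e^{-o(N)} . \tag{27}
$$

### D. Proof of part (c)

Let $\Omega$ be the set of matrices $J$ admitting $e^{N(\Sigma_1-\eta)}$ fields $Y$ that satisfy (G1) and (G2) and have mutual distances at least $r$. By (26), if $Z\ge1/2$ then a maximal $r$-separated family of good points is this large. So (27) gives $P(\Omega)\ge e^{-o(N)}$.

By Gaussian isoperimetry, a GOE matrix $J'$ lies within Hilbert–Schmidt distance $\eta$ of some $J\in\Omega$, with probability at least $1-e^{-cN}$. Let $\mathcal T'$ be the TAP map of $J'$, and let $Y$ be one of the fields attached to $J$. For $Y',Y''$ in the ball of radius $r$ about $Y$,
$$
\mathcal T'(Y')-\mathcal T'(Y'')=\big(\mathsf A(D')+O(r+\eta)\big)D'(Y'-Y''),
$$
where $D'$ denotes the secant slopes of $\beta\tanh$. By (24), for small $r$ and $\eta$ this has norm at least $c|Y'-Y''|$. Also $|\mathcal T'(Y)|\le C\eta$.

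Take $\eta\ll r$. The minimum of $|\mathcal T'|$ on the ball is then interior. The Jacobian there is invertible, so the minimum is zero. We obtain an exact TAP solution within $C\eta$ of each $Y$.

These solutions have separated fields. Their magnetizations are separated too, because $|Y-Y'|\le C|m-m'|$ for solutions. For small $\eta$, (G1) and (G2) give $|m|^2>q_*$, the strict Plefka inequality, the asserted Hessian spectrum, and $F\ge F_\epsilon-C\eta$.

Finally, Propositions 2 and 3 give
$$
\mathcal P-F_\epsilon\sim\frac{(\beta x\epsilon)^3\,EU_{q_*}^3}{12x},\qquad\frac{\Sigma_1}{\mathcal P-F_\epsilon}\longrightarrow\frac x2\qquad(\epsilon\to0).
$$
Given $x'<x$, fix $\vartheta\in(x'/x,1)$. For $f$ close to $f_{eq}$, choose $\epsilon$ with $\mathcal P-F_\epsilon\sim\vartheta\beta(f-f_{eq})$, and then take $\eta$ small. This proves (c). $\square$

## VII. CONCLUSIONS

We have shown that $f_0=f_{eq}$ for exact TAP solutions with self-overlap at least $q_*$, in typical samples of the zero-field SK model, for every $\beta>1$. The count carries no determinant sign and involves no choice of saddle point. The supersymmetric law enters through Ward identities that control the isolated eigenvalues. The positive complexity comes from a small cubic departure from that law.

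Three questions are not settled here. First, our solutions are saddles of index one. The physical picture pairs such saddles with nearby minima [26], but we have not proved that these minima exist. Second, our lower bound on the slope at the edge is $\beta x/2$, half of the value suggested by [5]. Third, the identity (2) concerns the low-lying solutions. For the sum over all free energies our theorem gives the lower bound, while the upper bound would require $\Sigma(f)\le\beta(f-f_{eq})$ for every $f$.
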